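# A Square-Root Law for Sequential Sensing of a Single Object

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that monitors an object pays for needless checks and for late detections, and free side observations may tell it when to look. Hajishirzi, Shirazi, Choi and Amir gave a greedy algorithm for this problem. They left open how far it is from an oracle that senses exactly when a change occurs.

We study this question for one object whose changes are i.i.d., with fixed rewards and a fixed change probability. The input is a discount factor and an explicit hidden Markov model of the side observations, which actions do not affect. Let OPT be the least per-step discounted regret of any policy against the oracle. We show that the greedy algorithm can have constant regret while OPT tends to zero, whereas a randomized greedy algorithm always has regret $O(\sqrt{\mathrm{OPT}})$. Our main result is a matching lower bound. For every sufficiently small constant $\varepsilon$, distinguishing $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}=\Omega(\sqrt\varepsilon)$ is NP-hard under quasi-polynomial reductions. Hence no efficient algorithm improves on the square root, unless NP has randomized quasi-polynomial algorithms.

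## 1 Introduction

A crawler that keeps a copy of a web page cannot afford to fetch the page at every step. It can, however, watch free sources such as news feeds, and fetch the page when they suggest a change. Sometimes these sources are good enough that a well-chosen policy makes almost no mistakes. It is then natural to ask whether a policy that we can compute does nearly as well.

[Hajishirzi *et al.*, 2009] model this problem as a partially observable Markov decision process (POMDP). Their greedy algorithm, MSMC, makes one comparison per step. With side observations, they show that it is optimal among plans that ignore future observations, and they support it as an approximation of the optimal policy by experiments. They name its distance from the oracle as an open problem.

In this paper we ask how far any efficient algorithm can improve on theirs, for a single object with hidden and observed side variables. First (Section 3), we give a fixed model on which MSMC has constant regret, while the optimal regret OPT vanishes as the discount factor tends to one. Second (Section 4), we show that sensing with probability equal to the posterior probability of a change gives regret $O(\sqrt{\mathrm{OPT}})$. The constant can be taken independent of the side variables and of the discount factor. Finally (Section 5), we prove that this rate is optimal up to a constant factor, unless NP has randomized quasi-polynomial algorithms. The hard models are given as explicit tables, so exact inference in them is easy.

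Related problems have been studied in web crawling. Optimal or near-optimal schedules are known without side observations [Azar *et al.*, 2018], with perfect notifications [Kolobov *et al.*, 2019], and with noisy Poisson notifications [Busa-Fekete *et al.*, 2025]. These signals have no hidden memory, so sensing does not help the agent interpret later signals. Our lower bounds come from exactly that effect.

In *apple tasting* [Helmbold *et al.*, 2000; Raman *et al.*, 2024], a learner sees a label only when it predicts 1. Randomized exploration then gives square-root mistake bounds, and finding one positive item among many is the standard obstruction. Our lotteries adapt that obstruction. Those lower bounds compare the learner with someone who is told the hidden hypothesis, whereas OPT is attained with no extra information. Our algorithm is a form of Thompson sampling, which [Grant and Leslie, 2021] study for apple tasting. Its analysis uses the information-ratio idea of [Russo and Van Roy, 2016].

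General POMDPs are hard to solve and to approximate [Papadimitriou and Tsitsiklis, 1987; Lusena *et al.*, 2001; Golowich *et al.*, 2022], and so is selecting observations in graphical models [Krause and Guestrin, 2009]. Those reductions are free to design the dynamics or the objective. Here the rewards are three fixed numbers and the monitored process is i.i.d. We borrow the device of a hidden random constraint from Papadimitriou and Tsitsiklis. From [Maurer, 1992] we borrow the idea that a short key can select new secrets from a random stream that an opponent reads only in part. We know of no earlier worst-case guarantee against the optimal policy, or hardness of approximation, for the model studied here.

## 2 Sensing Decisions and Regret

In this section we state the model and rewrite its objective as a sum of nonnegative losses. We then describe a way of building models from simpler games.

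### 2.1 The Model

We use the model of [Hajishirzi *et al.*, 2009, Section 4], with side variables that are driven by the changes and unaffected by the actions. At each step $t=0,1,\dots$:

- The change variable $G^t$ equals 1 with probability $q\in(0,1)$, independently of the entire past.
- The side state $K^t$, which has a finite range, is drawn from a kernel $P(K^t\mid K^{t-1},G^t)$. The agent sees a function $o^t$ of $K^t$ for free.
- The agent chooses *sense* or *idle*. Sensing reveals the bit $C^t$, which equals 1 if a change has occurred since the previous sensing action (or since the start).

Sensing earns $r>0$ if $C^t=1$ and $e<0$ otherwise. Idling earns $p<0$ if $C^t=1$ and 0 otherwise. Rewards are discounted by $\gamma\in(0,1)$. A model is *explicit* if its kernel and the law of $K^{-1}$ are listed as tables of rationals.

The oracle senses exactly when $G^t=1$, so its value is $qr/(1-\gamma)$. The *regret* of a policy with value $V$ is
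$$\mathrm{Reg}=qr-(1-\gamma)V .$$
OPT is the infimum of the regret over all randomized, history-dependent policies.

Let $F^t$ indicate a *false alarm* (sensing when $C^t=0$), and let $S^t$ indicate a *delay* (idling when $C^t=1$). For a sequence of random variables we write $\overline Y=(1-\gamma)\sum_t\gamma^t\,\mathbb E Y^t$.

**Proposition 2.1** *Let $a=|e|$ and $c=|p|+r(1-\gamma(1-q))$. Every policy has $\mathrm{Reg}=a\overline F+c\overline S$.*

PROOF The reward at step $t$ is $r(C^t-S^t)+eF^t+pS^t$. With $S^{-1}=0$ we have $C^t=\max(S^{t-1},G^t)$, so $\mathbb EC^t=q+(1-q)\mathbb ES^{t-1}$. Thus $\overline C=q+\gamma(1-q)\overline S$, and substitution gives the claim. ■

Note that $|p|\le c\le |p|+r$ for every $\gamma$.

### 2.2 Tasting Games

A *tasting game* is a sequence of trials. In each trial the player sees a *ticket* and decides whether to *taste*. Tasting reveals the trial's binary *label*. The player then sees an *announcement*, whether or not it tasted. An *error* is a tasted 0 or an untasted 1.

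The game has a finite hidden memory. In trial $i$, the ticket, label, announcement and new memory are drawn jointly from a law that depends only on $i$ and the old memory. The game is *balanced* if the probability $\rho_i$ of label 1 in trial $i$ is the same for every value of the old memory.

We *embed* a balanced game in a sensing model as follows. Put $\sigma=\min(q,1-q)$ and $\mu=1/\sigma+1/q$. A step is either *plain*, in which case $o^t$ displays $G^t$, or *live*. Trial $i$ has two stages.

1. Each step is live with probability $\sigma$. Otherwise it is plain, and $G^t=1$ with probability $(q-\sigma\rho_i)/(1-\sigma)\in[0,1]$. At the first live step, $G^t$ is the label, $o^t$ displays the ticket, and the stage ends.
2. Plain steps with change probability $q$ follow, up to and including the first change. That last step also displays the announcement.

After the last trial, all steps are plain with change probability $q$.

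By balance, $G^t=1$ with probability $q$ given the entire past. Conditioning the joint transition law on $G^t$ therefore gives a kernel of the form required in Section 2.1. A trial lasts $\mu$ steps in expectation. Its *window* consists of its live step and the following steps before the change that ends the trial. The expected length of a window is $1/q$.

**Lemma 2.2** *Let a balanced game have $T$ trials, and let $\mathrm{Err}$ be the least expected number of errors of any strategy. With $\gamma=1-1/(2\mu T)$, its embedding satisfies*
$$\frac{\min(|e|,|p|)}{4\mu}\cdot\frac{\mathrm{Err}}T\;\le\;\mathrm{OPT}\;\le\;\frac{\max(|e|,(|p|+r)/q)}{2\mu}\cdot\frac{\mathrm{Err}}T .$$

PROOF Deferred to Section 7. ■

## 3 Greedy Sensing with Hidden Memory

In this section we show that MSMC has no guarantee that tends to zero with OPT.

Let $\pi$ be the posterior probability that $C^t=1$. MSMC senses if and only if $\Delta(\pi)<0$, where
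$$\Delta(\pi)=\pi\big((\gamma-1)r+p\big)+(1-\pi)\big(q(\gamma r-e)+(1-q)(\gamma-1)e\big)-\gamma(1-\gamma)V^* .$$
This is Formula (4) of [Hajishirzi *et al.*, 2009], and $V^*$ is the precomputed value after a sensing action. We use only the bounds $p\le(1-\gamma)V^*\le qr$, which come from never sensing and from the oracle.

**Theorem 3.1** *For all $r,e,p,q$ there are a finite side process and constants $\delta,M>0$ such that, for every $\gamma\in[1/2,1)$,*
$$\mathrm{Reg}(\mathrm{MSMC})\ge\delta\qquad\text{and}\qquad\mathrm{OPT}\le(1-\gamma)|e|M .$$

PROOF The bounds on $V^*$ give $\Delta(0)\ge q|e|$ and $-(r+|p|)\le\Delta(1)<0$. Choose an integer $M>1+(r+|p|)/(q|e|)$. Since $\Delta$ is affine, MSMC idles when $\pi\in\{0,1/M\}$ and senses when $\pi=1$.

Consider the following endless *lottery*. A hidden key is drawn once, uniformly from $M$ values. Tickets are independent and uniform over the same values. The label is 1 exactly when the ticket equals the key. The game is balanced and its trials all have the same kernel, so its embedding has finitely many states.

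As long as the agent senses exactly at displayed changes, its history is independent of the key. Then $\pi=1$ at displayed changes, $\pi=1/M$ inside windows, and $\pi=0$ elsewhere. By induction, MSMC senses exactly at displayed changes. It therefore incurs a delay with probability $1/M$ at each live step. The $i$th live step has expected time at most $\mu i$, so Jensen's inequality gives
$$\mathrm{Reg}(\mathrm{MSMC})\ge\frac{(1-\gamma)|p|}{M}\sum_{i\ge1}\gamma^{\mu i}\ge\frac{|p|\,2^{-\mu}}{\mu M}.$$

Another policy senses at every displayed change, and at every live step whose ticket has not already caused a false alarm. It has no delays and fewer than $M$ false alarms. ■

## 4 Randomized Greedy Sensing

MSMC fails in the lottery because it never tests a small suspicion. The algorithm MATCH (Figure 1) tests every suspicion in proportion to its size.

> PROCEDURE MATCH($o^t$)
> 1. Update the belief over $(K^t,C^t)$ using $o^t$.
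> 2. $\pi^t\leftarrow$ posterior probability that $C^t=1$.
> 3. With probability $\pi^t$, *sense* and condition the belief on the result.
> 4. Otherwise *idle*.

Figure 1: Sensing by probability matching.

MATCH uses neither the rewards nor the discount factor. On an explicit model, the number of arithmetic operations per step is quadratic in the number of states.

The analysis measures regret against the entropy of the changes. A small OPT forces this entropy to be small, and MATCH cannot collect more information than the changes contain. Let $H_2$ be the binary entropy in nats, and put
$$\eta^t=H(G^t\mid G^{0:t-1},o^{0:t}).$$
This quantity does not depend on the policy.

**Lemma 4.1** *Under MATCH, $\overline{\pi H_2(\pi)}\le\overline\eta$.*

PROOF Let $\Phi_t$ be the conditional entropy of $G^{0:t}$ given the agent's history at the end of step $t$, with $\Phi_{-1}=0$. By the chain rule, the conditional entropy of $G^{0:t}$ just before the action at step $t$ is at most $\Phi_{t-1}+\eta^t$.

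Given the history, the action is independent of $G^{0:t}$. With probability $\pi^t$ it reveals $C^t$, which is a function of $G^{0:t}$ and the history and has entropy $H_2(\pi^t)$. Hence
$$\mathbb E[\pi^tH_2(\pi^t)]\le\eta^t+\Phi_{t-1}-\Phi_t .$$
The claim follows because $\sum_t\gamma^t(\Phi_{t-1}-\Phi_t)=-(1-\gamma)\sum_t\gamma^t\Phi_t\le0$. ■

**Theorem 4.2** *In every model of Section 2.1,*
$$\mathrm{Reg}(\mathrm{MATCH})\le(a+c)\sqrt{2\max(1/a,\,2/c)\cdot\mathrm{OPT}} .$$

PROOF Deferred to Section 7. ■

For example, $a=c=1$ gives the bound $4\sqrt{\mathrm{OPT}}$.

## 5 Hardness of Improving the Square Root

This section proves that the rate in Theorem 4.2 is the best that efficient algorithms can achieve, under a standard complexity assumption.

**Theorem 5.1** *Fix rational $r,e,p,q$. There are constants $b,\varepsilon_0>0$ with the following property. For every fixed $\varepsilon\in(0,\varepsilon_0]$, a deterministic reduction running in time $2^{O(\log^3 n)}$ maps SAT formulas of length $n$ to explicit models with these parameters and with $1/(1-\gamma)\le\mathrm{poly}(n)$, such that:*

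- *if the formula is satisfiable, then $\mathrm{OPT}\le\varepsilon$;*
- *otherwise, $\mathrm{OPT}\ge b\sqrt\varepsilon$.*

**Corollary 5.2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, and fix $r,e,p,q,\varepsilon$ as above. Consider randomized algorithms whose time at step $t$ is quasi-polynomial in the model size, $t$ and $1/(1-\gamma)$. None of them has regret at most $(b/2)\sqrt\varepsilon$ on every explicit model with $\mathrm{OPT}\le\varepsilon$.*

PROOF Simulate such an algorithm on the model of Theorem 5.1. Losses per step are bounded, so a constant number of runs of length $O(1/(1-\gamma))$ estimates its regret within $b\sqrt\varepsilon/5$ with probability at least $2/3$. This decides SAT. ■

The construction starts from a lottery with $N$ possible keys and $N^2$ trials. A player who holds the key makes no errors. A player who does not makes about $N$ errors, either by searching for the key or by missing the positive labels. We aim to deliver each new key at a cost of $O(1)$ errors, but only to a player who has solved an NP-hard puzzle. The two error rates are then of order $1/N^2$ and $1/N$.

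The difficulty is memory. The lotteries must last as long as the puzzle, so they need polynomially many keys. An explicit model of quasi-polynomial size holds only polylogarithmically many bits. We therefore generate keys as they are needed, along a tree in which each key unlocks its children. The tree must ensure that breaking into any subtree costs about as much as losing all the lotteries in it.

### 5.1 The Game

We reduce from the following problem.

**Theorem 5.3** [Dinur *et al.*, 2005] *For all $k\ge3$ and $\xi>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $n$ vertices that have a vertex cover of size at most $(1/(k-1)+\xi)n$ from those in which every vertex cover has size at least $(1-\xi)n$.*

Fix an integer $u\ge50$, and put $\lambda=2^u$ and $N=\lambda^3$. Take $k=2N^2+1$ and $\xi=1/(2N^2)$. A YES instance then has a cover of size at most $n/N^2$. In a NO instance, every cover has more than $n/2$ vertices.

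Let the hypergraph have $m\ge1$ edges, and let $h$ be the least integer with $h\ge10$ and $4^h\ge nm$. Thus $h=O(\log n)$. Define
$$D_\ell=\lambda^{6+\ell},\qquad D=D_h,\qquad N_\ell=\lambda^{3+\ell},\qquad w_\ell=N^24^\ell,\qquad\theta_\ell=\lambda^{-8}4^{-\ell}.$$
The game has $4D$ *rounds*. Each round has eleven trials: one in each of the *lanes* $0,\dots,9$, and one *noise* trial.

**Intervals.** The *puzzle* is the interval of rounds $[0,D)$. Its only child is the *root* $[D,2D)$, which has level $h$. An interval $[t,t+D_\ell)$ of level $\ell\ge1$ has $\lambda$ children of level $\ell-1$. They partition the following period $[t+D_\ell,t+2D_\ell)$. Intervals of level 0 are *leaves*. Three facts follow by induction.

- (T1) The intervals of each level tile $D$ consecutive rounds.
- (T2) Each interval starts at a multiple of its length, which is a power of $\lambda$. Hence any two intervals are nested or disjoint as sets of rounds.
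- (T3) The proper descendants of an interval $[t,t+L)$ lie in $[t+L,t+4L)$.

**Keys.** Every interval $I$ other than the puzzle has a hidden key $\kappa(I)$.

- An interval of level $\ell\ge10$ is a *relay*. It is cut into $w_\ell$ equal *segments*, and its key is a list of $\ell$ segment numbers, with repetition allowed.
- An interval of level $\ell\le9$ is a *lottery*. Its key is an integer modulo $N_\ell$.

Each key space has size a power of two, so we also regard keys as bit strings. The puzzle is cut into $w_h$ equal segments, and it uses $\ell=h$ in the formulas for segments and tags.

**Noise trials.** The puzzle and each relay have a *tag* $(J,i)$ for every child $J$ and every bit position $i$ of $\kappa(J)$. Such an interval has at most $\lambda\cdot8u\ell^2\le\lambda^22^\ell$ tags.

A noise trial has a blank ticket and independently receives at most one tag. Each tag of each puzzle or relay interval containing the round is chosen with that interval's probability $\theta_\ell$. The probability of receiving any tag is at most
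$$\sum_{\ell\ge10}\lambda^22^\ell\theta_\ell\le1/N^2. \tag{1}$$
A tagged trial has a uniformly random label, and an untagged trial has label 0. The tag is shown in the announcement. The player must therefore decide whether to taste before it learns which level the trial serves.

For a segment $s$ and a child $J$ of its interval, let $X(s,J)$ be the string whose $i$th bit is the XOR of the labels in $s$ with tag $(J,i)$.

**The puzzle.** Let $B=\lfloor w_h/n\rfloor\ge16m$. The first $Bn$ segments form $B$ consecutive *passes*, each with one segment per vertex. At the start of a pass, a hidden edge is drawn uniformly and independently. Let $X_1,\dots,X_k$ be the values $X(s,\text{root})$ for the segments of its vertices. The last announcement of the pass also reveals the edge and all the strings $X_j\oplus X_1$. The root's key is the XOR of the strings $X_1$ over all passes.

**Relays.** For each child $J$ of a relay $I$, the key $\kappa(J)$ is the XOR of $X(s,J)$ over the distinct segments $s$ listed in $\kappa(I)$.

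**Lotteries.** During a lottery $I$ of level $\ell$, the trials in lane $\ell$ have independent uniform tickets $x$ modulo $N_\ell$. If $I$ is a leaf, the label is 1 exactly when $x=\kappa(I)$.

If $1\le\ell\le9$, the keys of the children of $I$ are drawn independently and uniformly when $I$ starts. Each is written with 16 digits in base $\lambda$, using leading zeros. The interval $I$ is cut into $16\lambda$ parts, one per digit. Each part is cut into blocks numbered $0,\dots,\lambda-1$, each of $N_\ell\lambda/16$ rounds. The block whose number equals the digit is *special*. In a special block, the label is 1 exactly when $x=\kappa(I)+1$. In the other blocks, it is 1 exactly when $x=\kappa(I)$.

A lane with no running lottery has blank tickets and labels 0.

**Balance and size.** The game is balanced. A lottery label is 1 with probability $1/N_\ell$ whatever the keys are, and the law of a noise label depends only on the round.

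For each level, the memory holds at most two families of sibling keys: the one now running and the one being generated. XORs are accumulated as the labels arrive. During the puzzle, the memory holds one edge and $k+1$ accumulators. Since $u$ is constant, every key has $O(h^2)$ bits and the memory has $O(h^3)$ bits. There are $44D=\mathrm{poly}(n)$ trials. The embedding can thus be written explicitly in time $2^{O(\log^3n)}$.

### 5.2 Error Rates

**Lemma 5.4** *In a YES instance, $\mathrm{Err}\le302D/N^2$.*

PROOF During the puzzle, taste the noise trials in the segments of a minimum cover. In each pass this reveals some $X_j$, and hence $X_1$, so the player learns the root's key. During each relay, taste the noise trials in the segments listed in its key. The player thus learns every key of level at least 9 before its interval starts.

This uses at most $D/N^2+D\sum_{\ell\ge10}\ell/w_\ell\le2D/N^2$ tastes. By (1), the expected number of noise labels equal to 1 is at most $2D/N^2$. Noise trials therefore contribute at most $4D/N^2$ errors.

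In a lottery with known key $\kappa$, taste the tickets equal to $\kappa$. A label 0 identifies the special block, and so reveals a digit. For the rest of that block, taste the tickets equal to $\kappa+1$ instead. Each digit costs at most one tasted 0, plus the tickets $\kappa+1$ that precede the first $\kappa$ in its special block. This is at most two errors in expectation. Leaves cost nothing. With correct keys, lanes 1 to 9 contribute at most $9\cdot32\lambda D/D_1=288D/N^2$ errors.

A digit is lost only if its special block has no ticket $\kappa$, which has probability at most $\exp(-\lambda/16)$. The player then guesses the child's key. Its key for a given lottery is correct unless one of at most 144 digits along the chain of ancestors is lost. Wrong keys therefore add at most $10D\cdot144\exp(-\lambda/16)\le10D/N^2$ errors. ■

For NO instances it suffices to consider a deterministic strategy, which we take to be defined on all histories. Its *view* is everything it has seen so far. A round is *marked* if the player errs in it or tastes its noise trial. An interval is *heavy* if more than a fraction $1/(64N)$ of its rounds are marked, and *light* otherwise.

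**Lemma 5.5** *In a NO instance, for each leaf, the probability that the leaf and all its ancestors (including the puzzle) are light is at most $1/2$.*

PROOF Deferred to Section 7. ■

A marked round can lie in an interval of every level. The next proof uses a covering argument to avoid losing a factor $h$ on this account.

**Lemma 5.6** *In a NO instance, $\mathrm{Err}\ge D/(1536N)$.*

PROOF Let $Z$ be the number of marked rounds. Consider the heavy intervals that are maximal as sets of rounds. By (T2) they are disjoint, so their total length is at most $64NZ$.

Suppose a leaf is heavy or has a heavy ancestor. That heavy interval lies in a maximal one, $[t,t+L)$, and by (T3) the leaf lies in $[t,t+4L)$. Such leaves therefore have total length at most $256NZ$. By Lemma 5.5 and (T1), their expected total length is at least $D/2$. Hence $\mathbb EZ\ge D/(512N)$.

Each tasted noise trial is an error with conditional probability at least $1/2$. So $\mathbb EZ$ is at most three times the expected number of errors. ■

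PROOF OF THEOREM 5.1 Apply Lemma 2.2 with $T=44D$. By Lemmas 5.4 and 5.6, YES instances have $\mathrm{OPT}\le b_1/N^2$ and NO instances have $\mathrm{OPT}\ge b_2/N$. The constants $b_1,b_2>0$ depend only on $r,e,p,q$.

Let $\varepsilon_0=2^{-300}b_1$. Given $\varepsilon\le\varepsilon_0$, choose the least $u\ge50$ with $b_1/N^2\le\varepsilon$. Then $N\le8\sqrt{b_1/\varepsilon}$, and the theorem holds with $b=b_2/(8\sqrt{b_1})$. ■

## 6 Conclusion & Future Work

We studied how close an efficient policy for one object can come to the oracle. MSMC can stay a constant distance away even when the optimal policy comes arbitrarily close. Randomizing the greedy decision brings the distance down to $O(\sqrt{\mathrm{OPT}})$. In the worst case no efficient planner improves this rate, unless NP has randomized quasi-polynomial algorithms.

Our results have limitations. The reduction takes quasi-polynomial time, and we do not know whether the same gap is NP-hard under polynomial reductions. The constants in the two bounds are far apart, and $\varepsilon_0$ is very small. The hard models also rely on long hidden memory, so they do not explain behavior on typical web data. Natural next steps are to find conditions on the side process that allow regret $O(\mathrm{OPT})$, and to determine the rate for several objects that share a hidden memory.

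## References

[Azar *et al.*, 2018] Y. Azar, E. Horvitz, E. Lubetzky, Y. Peres, and D. Shahaf. Tractable near-optimal policies for crawling. *PNAS*, 115(32):8099–8103, 2018.

[Busa-Fekete *et al.*, 2025] R. Busa-Fekete, J. Zimmert, A. György, L. Qiu, T.-W. Sung, H. Shen, H. Choi, S. Subramaniam, and L. Xiao. A scalable crawling algorithm utilizing noisy change-indicating signals. In *WWW*, 2025. arXiv:2502.02430.

[Dinur *et al.*, 2005] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5):1129–1146, 2005. arXiv:cs/0304026.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Grant and Leslie, 2021] J. A. Grant and D. S. Leslie. Apple tasting revisited: Bayesian approaches to partially monitored online binary classification. arXiv:2109.14412, 2021.

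[Hajishirzi *et al.*, 2009] H. Hajishirzi, A. Shirazi, J. Choi, and E. Amir. Greedy algorithms for sequential sensing decisions. In *IJCAI*, 2009.

[Helmbold *et al.*, 2000] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

[Kolobov *et al.*, 2019] A. Kolobov, Y. Peres, C. Lu, and E. Horvitz. Staying up to date with online content changes using reinforcement learning for scheduling. In *NeurIPS*, 2019.

[Krause and Guestrin, 2009] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 35:557–591, 2009.

[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14:83–103, 2001.

[Maurer, 1992] U. M. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, 5(1):53–66, 1992.

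[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3):441–450, 1987.

[Raman *et al.*, 2024] V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In *COLT*, 2024. arXiv:2310.19064.

[Russo and Van Roy, 2016] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17(68):1–30, 2016.

## 7 Appendix

### Proof of Lemma 2.2

The *schedule* records which steps are live and the values of all plain steps. It is independent of the randomness of the game.

*Upper bound.* Sense at every displayed change, and at a live step exactly when an optimal strategy tastes. At a live step, $C^t$ then equals the label. A tasted 0 costs $a$. An untasted 1 costs $c$ per step of its window, which is $c/q$ in expectation. There are no other losses, so $\mathrm{OPT}\le(1-\gamma)\max(a,c/q)\,\mathrm{Err}$.

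*Lower bound.* Fix a policy, its random choices, and the schedule. Define a strategy that simulates the policy and tastes a trial exactly when the policy senses inside its window.

This is a legal strategy. Every window is followed by a displayed change, so no sensing result after that window depends on its label, given the schedule and the earlier actions. Inside a window, the policy sees only the ticket and the schedule until it first senses. The strategy can therefore decide whether to taste without knowing the label, and it can answer all the policy's sensing actions.

An untasted 1 gives a delay at the live step. For a tasted 0, consider the first sensing action in the window. Either it is a false alarm, or an earlier change was still pending, which gives a delay at the step just before the live step. Different errors are charged to different steps.

Let $\tau$ be the total duration of the trials. It is a function of the schedule, and $\mathbb E\tau=\mu T$. For each schedule the strategy makes at least $\mathrm{Err}$ errors in expectation. Hence
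$$\mathrm{Reg}\ge(1-\gamma)\min(a,c)\,\mathbb E[\gamma^\tau]\,\mathrm{Err}.$$
Finally, $\mathbb E\gamma^\tau\ge\gamma^{\mu T}\ge1/2$. ■

### Proof of Theorem 4.2

Fix any comparison policy with regret $L$. Let $\delta^t$ be the probability that its sensing indicator at step $t$ differs from $G^t$. If they differ, then either the indicator differs from $C^t$, so that $F^t+S^t=1$, or $C^t\ne G^t$, so that $S^{t-1}=1$. By Proposition 2.1,
$$\delta:=\overline\delta\le\overline F+2\overline S\le\max(1/a,2/c)\,L. \tag{2}$$

The policy's action is a function of $G^{0:t-1}$, $o^{0:t}$ and independent coins. Fano's inequality gives $\eta^t\le H_2(\delta^t)$, and concavity gives
$$\overline\eta\le H_2(\delta)\le\delta\,(1+\ln(1/\delta)). \tag{3}$$

Under MATCH, put $v^t=\pi^t(1-\pi^t)$. A false alarm and a delay each have conditional probability $v^t$, so $\mathrm{Reg}(\mathrm{MATCH})=(a+c)\overline v$.

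For $0<\pi<1$, the inequality $\ln(1/\pi)\ge1-\pi$ implies $\frac{\ln(1/\pi)}{1-\pi}\ge\ln(1/\pi)+\pi$. Adding the same inequality for $1-\pi$ gives $H_2(\pi)\ge v(1+\ln(1/v))$, where $v=\pi(1-\pi)$. Since $\pi\ge v$,
$$\pi H_2(\pi)\ge\psi(v),\qquad\text{where }\psi(v)=v^2(1+\ln(1/v)),\quad\psi(0)=0 .$$

The function $\psi$ is convex and strictly increasing on $[0,1/4]$. Jensen's inequality, Lemma 4.1 and (3) give
$$\psi(\overline v)\le\delta(1+\ln(1/\delta))\le\delta(2-\ln2+\ln(1/\delta))=\psi(\sqrt{2\delta}).$$
As $\overline v\le1/4$, it follows that $\overline v\le\sqrt{2\delta}$. Apply (2) and take the infimum over comparison policies. ■

### Proof of Lemma 5.5

An outcome of the game consists of the tickets, the tags and labels of the noise trials, the puzzle's edges, and the keys of levels at most 8. These determine everything else.

Call a segment *sealed* if every tag of its interval occurs on some untasted noise trial in that segment. A *hit* in a lottery $I$ is a taste, in its lane and during $I$, of a ticket in $\{\kappa(I),\kappa(I)+1\}$. For an interval $J$ with parent $I$, define the event $\mathrm{Safe}(J)$ as follows.

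- If $I$ is the puzzle: in some pass, all $k$ segments of the hidden edge are sealed.
- If $I$ is a relay: some segment listed in $\kappa(I)$ is sealed.
- If $I$ is a lottery: there is no hit in $I$.

**Step 1: safe keys are hidden.** For each string $z$ of the same length as $\kappa(J)$, we define a map $\varphi_z$ on the outcomes in $\mathrm{Safe}(J)$. To *shift* a sealed segment, flip the label of its first untasted trial with tag $(J,i)$, for every $i$ with $z_i=1$. This replaces $X(s,J)$ by $X(s,J)\oplus z$.

- If the parent is the puzzle, shift all $k$ segments of the hidden edge in the first pass that witnesses $\mathrm{Safe}(J)$. The announced differences do not change.
- If the parent is a relay, shift the first sealed segment listed in its key.
- If the parent is a lottery, replace $\kappa(J)$ by $\kappa(J)\oplus z$. During the parent, this alters only labels of trials whose tasting would be a hit.

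In each case $\varphi_z$ preserves the probability of the outcome and replaces $\kappa(J)$ by $\kappa(J)\oplus z$. The only other keys that can change belong to descendants of $J$.

A key enters the rule for a label only during its own interval or its parent's, and only when that interval is a lottery. Hence all labels altered before $J$ starts are untasted, and no ticket or announcement is altered. By induction over the trials, the view before $J$ is unchanged.

It follows that $\varphi_z$ preserves $\mathrm{Safe}(J)$ and the choices made in its own definition. Thus $\varphi_z\varphi_{z'}=\varphi_{z\oplus z'}$, and $\mathrm{Safe}(J)$ splits into orbits. Conditional on an orbit, $\kappa(J)$ is uniform.

By (T3), no proper descendant of $J$ runs during $J$. So the following are constant on each orbit: the view before $J$, all tickets and announcements, and all labels during $J$, except those in $J$'s own lane when $J$ is a lottery.

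**Step 2: neglected segments are sealed.** Call a segment *neglected* if at least half of its noise trials are untasted. In a light interval, at most a fraction $1/8$ of the segments are not neglected.

A segment at level $\ell\ge10$ has $\Lambda=(\lambda/4)^\ell$ rounds. The tag of a trial is independent of the past and of the decision to taste it. So the probability that a given segment is neglected, and a given tag occurs on none of its untasted trials, is at most $\exp(-\theta_\ell\Lambda/2)$.

Put $\zeta=\lambda2^\ell$. Since $\lambda^{\ell-9}\ge2^{50(\ell-9)}\ge32^\ell$, we have
$$\theta_\ell\Lambda=\lambda^{\ell-8}16^{-\ell}\ge\zeta .$$
An interval has at most $\lambda^88^\ell\le\zeta^8$ pairs of a segment and a tag. For a fixed relay, or for the puzzle with $\ell=h$, this gives
$$\Pr[\text{some neglected segment is not sealed}]\le\zeta^8\exp(-\zeta/2)\le2^{-\ell}. \tag{4}$$

**Step 3: the puzzle.** Call a pass *poor* if at most $n/2$ of its segments are not neglected. If the puzzle is light, at most $w_h/(4n)\le B/2$ passes are not poor. There are then at least $8m$ poor passes.

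In a poor pass, the vertices whose segments are not neglected do not form a cover. Some edge therefore has all its segments neglected. The hidden edge is independent of the view preceding its announcement, and that view determines which segments of the pass are neglected. So in each poor pass, with conditional probability at least $1/m$, all segments of the hidden edge are neglected.

Considering the first $8m$ poor passes and using (4),
$$\Pr[\text{puzzle light},\ \neg\mathrm{Safe}(\text{root})]\le(1-1/m)^{8m}+2^{-h}\le\exp(-8)+2^{-10}. \tag{5}$$

**Step 4: relays.** Let $I$ be a relay of level $\ell$, and let $J$ be one of its children. By Step 1, on each orbit of $\mathrm{Safe}(I)$ the set of sealed segments of $I$ is constant and $\kappa(I)$ is uniform. If at most a fraction $1/8$ of the segments are unsealed, all $\ell$ entries of the key are unsealed with probability at most $8^{-\ell}$. With (4),
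$$\Pr[\mathrm{Safe}(I),\ I\text{ light},\ \neg\mathrm{Safe}(J)]\le8^{-\ell}+2^{-\ell}\le2^{1-\ell}. \tag{6}$$

**Step 5: lotteries.** Let $I$ be a lottery of level $\ell\ge0$, and fix an orbit of $\mathrm{Safe}(I)$. Consider a fictitious run in which every taste in lane $\ell$ during $I$ returns 0. Let $Q$ be the set of tickets of the first $N_\ell/64+1$ such tastes, or of all of them if there are fewer. By Step 1, $Q$ is constant on the orbit.

The real and fictitious runs make the same decisions up to and including the first hit. Every earlier taste in this lane during $I$ is an error. If $I$ is light, at most $D_\ell/(64N)=N_\ell/64$ such tastes precede the hit, so its ticket lies in $Q$. Since $\kappa(I)$ is uniform on the orbit,
$$\Pr[\mathrm{Safe}(I),\ I\text{ light, a hit occurs in }I]\le\frac{2(N_\ell/64+1)}{N_\ell}\le\frac1{31}. \tag{7}$$

If $I$ is a leaf with no hit, every ticket equal to $\kappa(I)$ causes an error. The number of such tickets is binomial with mean $N$ and variance at most $N$. A light leaf has at most $N/64$ marked rounds, so Chebyshev's inequality gives
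$$\Pr[I\text{ light, no hit occurs in }I]\le2/N. \tag{8}$$

**Step 6: the chain.** Suppose a leaf and all its ancestors are light. If some interval on the path from the root to the leaf is not safe, the first such interval gives the event in (5), (6) or (7). If all are safe, the leaf gives the event in (7) or (8). The total probability is at most
$$\exp(-8)+2^{-10}+\sum_{\ell\ge10}2^{1-\ell}+\frac{10}{31}+\frac2N<\frac12 .\qquad■$$
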